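# Complex central paths and sequential optimality conditions for nonlinear symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a suitable stopping test, interior point methods for nonlinear symmetric cone programming accumulate only at points satisfying the complementary approximate Karush-Kuhn-Tucker (CAKKT) condition. We ask for the converse: is every CAKKT point the limit of a central path? Over the reals it is not. For analytic data, and with no constraint qualification, we prove that it is, provided that the variables are complex, the objective may be tilted by a vanishing linear term, and the log-determinant barrier is completed with lower-order minors. The minors are needed exactly when the cone is not polyhedral. Being reached by all such barriers characterizes the complex version of CAKKT. For polynomial data, an $\varepsilon$-CAKKT point with $\varepsilon\le1$ lies within $\sqrt\varepsilon$ of an exact complex central point of a problem tilted by at most $C\sqrt\varepsilon$, where $C$ does not depend on the coefficients. After a generic linear perturbation of a polynomial problem, no tilt is needed. The converse fails if the Jordan product in CAKKT is replaced by the inner product.

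**Key words:** Nonlinear symmetric cone optimization, sequential optimality conditions, central path, variational principles.

## 1 Introduction

The central path goes back to the early theory of barrier methods [15]. It consists of the stationary points of the objective plus $\mu$ times a logarithmic barrier, followed as $\mu\to0$. For analytic data its equations make sense outside the feasible set and for complex values of the variables. This point of view has been fruitful in the study of the central curve of a linear program [11] and in counting solutions of Karush-Kuhn-Tucker (KKT) systems [20].

On degenerate problems the limit of a central path need not be a KKT point, and it is described instead by a sequential optimality condition. The simplest one is the approximate KKT (AKKT) condition [4]. The stronger CAKKT condition [6] was extended to conic problems with the inner product in [3] and with the Jordan product in [1, 2]. Andreani, Haeser, Ramos, Santos, Secchin and Serranoni [5] introduced Split-CAKKT, which implies both extensions and holds at every local minimizer. They also proved that the limit points of an interior point framework for general symmetric cones are CAKKT points in the Jordan sense [5, Theorem 5.1].

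In this work we ask whether CAKKT points, in turn, come from central paths. There is little reason to expect this. In a CAKKT sequence the complementarity products may vanish at unrelated rates and with arbitrary signs, and the multiplier need not share a Jordan frame with the constraint. On a central path the multiplier is determined by the point and by the single number $\mu$. We show that over the complex numbers this extra freedom produces no new points.

The closest work in optimization that we know is that of Basu and Mohammad-Nezhad [7]. They give sufficient conditions for the existence and convergence of real central paths with scalar constraints, and describe their limits as stratified critical points. Barriers made of leading principal minors were used by Chua [9] to define weighted centers.

A closer precedent comes from the theory of $\mathcal D$-modules. For holomorphic functions $q_j$, the closure of the set of points $(x,\sum_j s_j\,dq_j/q_j,s)$ has a Lagrangian fiber over $s=0$; see Kashiwara and Kawai [18], Ginsburg [16], Briançon, Maisonobe and Merle [8], and the account in [19]. For the nonnegative orthant, the qualitative part of our result can be deduced from this fact and the open mapping theorem, although we have not seen it connected with CAKKT. We go beyond it in two directions. We prove an estimate of optimal order that is uniform over all polynomials of a given degree, and we treat all symmetric cones, for which the obvious generalization is false. Our proofs do not use $\mathcal D$-modules.

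The paper is organized as follows. Section 2 collects the tools. In Section 3 we extend CAKKT to complex points and express it through minors. Section 4 contains a variational principle for logarithmic barriers, from which the main results are derived in Section 5. In Section 6 we examine how sharp they are, and Section 7 contains some final remarks.

**Summary of contributions:**

- We show that a multiplier with a small Jordan residual is a combination of gradients of minors with small scalar residuals. Polynomially many minors, depending only on the cone, are enough (Proposition 3.1 and Theorem 3.1).

- For analytic data, we prove that every CAKKT point is a limit of complex central points with vanishing tilts, and that this property, required for all complete lists of minors, characterizes complex CAKKT points (Theorem 5.2).

- For polynomial data, we obtain an estimate independent of the coefficients (Theorem 5.1), and exact central paths after a generic perturbation of the objective (Theorem 5.3).

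- We prove that the determinant alone suffices if, and only if, the cone is polyhedral (Theorem 6.1). Examples show that complex points and the Jordan product are both needed.

**Notation:** The complexification of a real space $\mathcal V$ is $\mathcal V_{\mathbb C}$. Inner products and Jordan products are extended to it bilinearly, and gradients and transposes refer to this bilinear form. Norms of vectors are Hermitian. The Hadamard product is denoted by $\bullet$, and $\mathbb S^m$ is the space of real symmetric $m\times m$ matrices. The value of a constant $C$ may change from line to line.

## 2 Preliminaries

We first recall some facts from [14]. Let $\mathcal V$ be a Euclidean Jordan algebra with product $\circ$, unit $e$, rank $r$ and cone of squares $\mathcal K$. We use the inner product $\langle u,v\rangle=\operatorname{tr}(u\circ v)$; another compatible choice only rescales the multipliers on each simple component. A Jordan frame $\{c_1,\dots,c_r\}$ gives the orthogonal Peirce decomposition $v=\sum_{i\le j}v_{ij}$, and

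$$\Big(\sum_i t_ic_i\Big)\circ v=\sum_{i\le j}\frac{t_i+t_j}{2}\,v_{ij},\qquad \nabla\det\Big(\sum_it_ic_i\Big)=\sum_i\Big(\prod_{j\ne i}t_j\Big)c_i. \tag{1}$$

Let $\mathcal G$ be the identity component of the group of linear automorphisms of $\mathcal K$. It is the product of the corresponding groups of the simple components. It permutes the extreme rays of $\mathcal K$, which are generated by the primitive idempotents, and it contains the quadratic representation $Q_a$ of each $a\in\operatorname{int}\mathcal K$. Its Lie algebra $\mathfrak g$ contains the operators $v\mapsto a\circ v$, $a\in\mathcal V$.

For an idempotent $c$, the operator $Q_c$ is the orthogonal projection onto the subalgebra $\mathcal V(c)=\{v:c\circ v=v\}$. The determinant of $Q_cg$ in this subalgebra is
$$\Delta_c(g)=\det(Q_cg+e-c).$$

**Theorem 2.1.** *([14, Corollary IV.2.7 and Section X.3]) Let $\mathcal V$ be simple and let $\{c_1,\dots,c_r\}$ be a Jordan frame.*

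*(i) The automorphisms of $\mathcal V$ that belong to $\mathcal G$ act transitively on Jordan frames.*

*(ii) There is a compact connected group $\mathcal U$ of unitary operators on $\mathcal V_{\mathbb C}$, with Lie algebra contained in $\mathfrak g_{\mathbb C}$, such that every $g\in\mathcal V_{\mathbb C}$ equals $u\sum_it_ic_i$ for some $u\in\mathcal U$ and $t_i\ge0$.*

We call a set or a map *definable* if it is globally subanalytic [12]. This class contains the semialgebraic maps and the restrictions of analytic maps to closed balls, and it is closed under first-order definitions. The next statement gathers standard results: see [12] for (i), the Cauchy-Crofton argument in [22, Chapter 5] for (ii), and [21] for (iii).

**Proposition 2.1.**

*(i) A definable family of nonempty sets has a definable selection. Each point in the closure of a definable set is the value at $t=0$ of a real analytic arc that lies in the set for small $t>0$.*

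*(ii) In a definable family of subsets of the unit ball, the members of dimension at most $k$ have uniformly bounded $k$-dimensional volume.*

*(iii) Let $\mathcal O$ be an open ball and let $F$ be bounded and definable on $(0,1)\times\mathcal O$. There are an open ball $\mathcal O'\subset\mathcal O$, an integer $N\ge1$ and $\delta>0$ such that $(t,a)\mapsto F(t^N,a)$ extends analytically from $(0,\delta)\times\mathcal O'$ to $(-\delta,\delta)\times\mathcal O'$.*

We also need a form of the classical mean value inequality on minimal submanifolds [10, Chapter 1]. Let $\mathbb B$ be the open unit ball of a complex Euclidean space, and let $\omega_p$ be the volume of the unit ball of $\mathbb C^p$.

**Lemma 2.1.** *Let $R$ be a bounded holomorphic function on $\mathbb B$. Let $M$ be a closed complex submanifold of $\mathbb B\setminus R^{-1}(0)$ of dimension $p$, with $0\in M$. If $\psi$ is bounded, holomorphic and nowhere zero on $M$, then*
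$$\omega_p|\psi(0)|^{1/2}\le\int_M|\psi|^{1/2}.$$

*Proof.* Assume that $|R|\le1$. Take a smooth, convex, nondecreasing function $\chi_k$ that vanishes near $0$ and satisfies $s-1/k\le\chi_k(s)\le s$ for $s\ge0$. Then $v=\chi_k(|\psi|^{1/2}|R|^{1/k})$ is smooth, nonnegative and plurisubharmonic on $M$, hence subharmonic. It vanishes where $|R|$ is small, so its support meets each compact subset of $\mathbb B$ in a compact subset of $M$.

Let $\gamma$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $0<t<1$ put $I(t)=\int_M\gamma(\|z\|/t)\,v$ and $\phi(z)=\int_{\|z\|}^\infty s\gamma(s/t)\,ds$. Since $M$ is minimal, its Laplacian $\mathcal L$ satisfies
$$\mathcal L\phi\le-2p\,\gamma(\|z\|/t)-(\|z\|/t)\,\gamma'(\|z\|/t).$$
Hence $0\le\int_M\phi\,\mathcal Lv=\int_Mv\,\mathcal L\phi\le tI'(t)-2pI(t)$, and $t^{-2p}I(t)$ is nondecreasing. Comparing $t\to0$ with $t\to1$ gives
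$$v(0)\int_{\mathbb C^p}\gamma(\|z\|)\le\int_Mv\le\int_M|\psi|^{1/2}.$$
Now let $\gamma$ tend to the indicator function of $[0,1)$, and let $k\to\infty$. ■

## 3 Optimality conditions

We consider the problem

$$\begin{aligned}\underset{x\in\mathbb R^n}{\text{Minimize}}\quad&f(x),\\ \text{subject to}\quad&G(x)\in\mathcal K,\\&h(x)=0,\end{aligned}\tag{NSCP}$$

where $h$ has $\ell$ components. Its Lagrangian is $L(x,\lambda,\sigma)=f(x)+\langle\lambda,h(x)\rangle-\langle\sigma,G(x)\rangle$. From now on we make the following assumption.

**Assumption 3.1.** *We are in one of two cases.*

*(A) The data $f,G,h$ extend holomorphically to a neighborhood of a closed ball $\mathcal D\subset\mathbb C^n$.*

*(P) The data are polynomials of degree at most $d$, and $\mathcal D=\mathbb C^n$.*

Real analytic data satisfy (A) on a small ball around any real point.

**Definition 3.1** ([2, 5])**.** *A point $x\in\mathbb R^n$ is an* $\varepsilon$-CAKKT point *if, for some $\lambda\in\mathbb R^\ell$ and $\sigma\in\mathcal K$, each of*
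$$\|\nabla_xL(x,\lambda,\sigma)\|,\quad\|\sigma\circ G(x)\|,\quad\|\lambda\bullet h(x)\|,\quad\|h(x)\|,\quad\operatorname{dist}(G(x),\mathcal K)$$
*is at most $\varepsilon$. A* CAKKT point *is a limit of $\varepsilon_k$-CAKKT points with $\varepsilon_k\to0$.*

Complex multipliers have no sign, and without a sign $\sigma\circ g=0$ no longer expresses complementarity: two invertible matrices may anticommute. We therefore use all the bilinear complementarity relations of the cone, which are given by $\mathfrak g$ [17]. Put
$$\kappa(\sigma,g)=\max\{|\langle\sigma,Xg\rangle|:X\in\mathfrak g_{\mathbb C},\ \|X\|\le1\},\qquad\sigma,g\in\mathcal V_{\mathbb C},$$
where $\|X\|$ is the operator norm. For the orthant this is $\sum_i|\sigma_ig_i|$. For symmetric matrices it is equivalent to the norm of the ordinary product $\sigma g$.

**Lemma 3.1.** *For all $\sigma,g\in\mathcal V_{\mathbb C}$ we have $\|\sigma\circ g\|\le2\kappa(\sigma,g)$. If $\sigma\in\mathcal K$, then also $\kappa(\sigma,g)\le2r\|\sigma\circ g\|$.*

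*Proof.* We have $\langle\sigma\circ g,a\rangle=\langle\sigma,a\circ g\rangle$. By (1), applied to the real and imaginary parts of $a\in\mathcal V_{\mathbb C}$, multiplication by $a$ has norm at most $2\|a\|$. This gives the first inequality.

Let $\sigma=\sum_i\sigma_ic_i$ with $\sigma_i\ge0$. For $X\in\mathfrak g$ and $z\in\mathcal K\cap\mathcal V(e-c_i)$, the function $s\mapsto\langle c_i,\exp(sX)z\rangle$ is nonnegative and vanishes at $0$. Hence $\langle c_i,Xz\rangle=0$, and by linearity this holds for all $X\in\mathfrak g_{\mathbb C}$ and $z\in\mathcal V(e-c_i)_{\mathbb C}$. With $z_i=Q_{e-c_i}g$ we get $\kappa(\sigma,g)\le\sum_i\sigma_i\|g-z_i\|$. The vector $g-z_i$ is the sum of the Peirce components of $g$ that involve the index $i$, so $\sigma_i\|g-z_i\|\le2\|\sigma\circ g\|$ by (1). ■

**Definition 3.2.** *A point $\bar x\in\operatorname{int}\mathcal D$ is a* complex CAKKT point *if there are $x^k\to\bar x$ in $\mathbb C^n$, $\lambda^k\in\mathbb C^\ell$ and $\sigma^k\in\mathcal V_{\mathbb C}$ with*
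$$\nabla_xL(x^k,\lambda^k,\sigma^k)\to0,\qquad\lambda^k\bullet h(x^k)\to0,\qquad\kappa(\sigma^k,G(x^k))\to0.$$

By Lemma 3.1, CAKKT is exactly this condition with $\bar x$ feasible, the sequences real and $\sigma^k\in\mathcal K$. In particular, CAKKT and Split-CAKKT points are complex CAKKT points.

Next we introduce our barriers. If $\mathcal V$ is simple, a *minor of order $k$* is a polynomial $g\mapsto\Delta_c(Sg)$, where $c$ is an idempotent of trace $k\ge1$ and $S\in\mathcal G$. We denote by $\mathcal M_k$ the complex span of these polynomials. For $\mathbb S^m$ the minors are the functions $\det(U^TgU)$ with $U$ real of full column rank. The minors of a general algebra are those of its simple components.

**Definition 3.3.** *A finite list $\mathcal P$ of minors is* complete *if for every minor $q$ there is a constant $C_q$ such that*
$$|Dq(g)v|\le C_q\max_p|Dp(g)v|\quad\text{for all }g,v\in\mathcal V_{\mathbb C}, \tag{2}$$
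*where $p$ runs over the members of $\mathcal P$ with the same component and order as $q$.*

A list that spans each $\mathcal M_k$ is complete. For the orthant we may take the coordinates. For a second-order cone we may take the determinant and a basis of linear forms $\langle c,\cdot\rangle$ with $c$ on the boundary of the cone. If $\mathcal P$ is complete and $S\in\mathcal G$, then the list $\mathcal P_S$ of the polynomials $g\mapsto p(Sg)$, $p\in\mathcal P$, is also complete. The dimension of $\mathcal M_k$ can be exponential in $r$, but short complete lists always exist.

**Proposition 3.1.** *There is a complete list with at most $2r\dim\mathcal V$ members.*

*Proof.* It suffices to find at most $2\dim\mathcal V$ minors of each order $k$ when $\mathcal V$ is simple. Let $Z\subset\mathcal M_k^*$ be the Zariski closure of the set of functionals $q\mapsto Dq(g)v$. It is an algebraic cone of dimension at most $2\dim\mathcal V$.

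By Theorem 2.1(i), all minors of order $k$ have the form $\Delta_c(S\,\cdot)$ with one fixed $c$. Thus, for $0\ne z\in\mathcal M_k^*$, the analytic function $S\mapsto z(\Delta_c(S\,\cdot))$ is not identically zero on the connected group $\mathcal G$. So there is a minor $p_1$ such that the hyperplane $\{z:z(p_1)=0\}$ contains no irreducible component of $Z$ of positive dimension. Intersecting with it lowers the dimension.

After at most $2\dim\mathcal V$ such steps, the only $z\in Z$ with $z(p_j)=0$ for all $j$ is $z=0$. By compactness, $\|z\|\le C\max_j|z(p_j)|$ on $Z$, which gives (2). ■

The next theorem turns the Jordan residual into scalar residuals.

**Theorem 3.1.** *Let $\mathcal P=(p_1,\dots,p_m)$ be complete. There is a constant $C$, depending only on $\mathcal V$ and $\mathcal P$, such that for all $\sigma,g\in\mathcal V_{\mathbb C}$ there is $\beta\in\mathbb C^m$ with*
$$\sigma=\sum_j\beta_j\nabla p_j(g),\qquad\sum_j|\beta_jp_j(g)|\le C\kappa(\sigma,g).$$

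*Proof.* Working on each component, we may assume that $\mathcal V$ is simple. The space $\mathcal M_k$ is invariant under $\mathcal G$, hence under $\mathfrak g_{\mathbb C}$, hence under $\mathcal U$. Give it a $\mathcal U$-invariant norm.

Fix a Jordan frame and write $g=ut$, with $t=\sum_it_ic_i$, as in Theorem 2.1(ii). Relabel the frame so that $t_1\ge\dots\ge t_r\ge0$, and put $\pi_k=t_1\cdots t_k$ and $\pi_0=1$. For $w\in\mathcal V_{\mathbb C}$ define
$$\nu(w)=\inf\Big\{\sum_j|\beta_jp_j(g)|:\ w=\sum_j\beta_j\,u^T\nabla p_j(g)\Big\}\in[0,\infty].$$
This function is subadditive and absolutely homogeneous, and the infimum is attained when it is finite. We must bound $\nu(\hat\sigma)$, where $\hat\sigma=u^T\sigma$. We do so in three steps.

1. *For $q\in\mathcal M_k$ we have $\nu(\nabla q(t))\le C\|q\|\pi_k$.*

   The determinant is affine in the direction of any multiple $y$ of a primitive idempotent. Indeed, for $w\in\operatorname{int}\mathcal K$ we have $\det(w+sy)=\det(w)\det(e+sQ_{w^{-1/2}}y)$, and $Q_{w^{-1/2}}y$ is again such a multiple. The property extends to all $w$ because $\det$ is a polynomial.

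   For an idempotent $c$ and $S\in\mathcal G$, the vector $Q_cSc_i=\lim_{s\downarrow0}Q_{c+se}Sc_i$ is a multiple of a primitive idempotent. Hence every $q\in\mathcal M_k$ is affine in each $t_i$. Being homogeneous of degree $k$, it satisfies $|q(t)|\le C\|q\|\pi_k$. Applying this to $p_j(u\,\cdot)$ gives $|p_j(g)|\le C\pi_k$ for the members of $\mathcal P$ of order $k$.

   Now let $\tilde q=q(u^{-1}\cdot)$, so that $\nabla q(t)=u^T\nabla\tilde q(g)$. Expanding $\tilde q$ in a basis of minors shows that (2) holds for it with constant $C\|q\|$. By the Hahn-Banach theorem, $\nabla\tilde q(g)=\sum_j\beta_j\nabla p_j(g)$, where only members of order $k$ appear and $\sum_j|\beta_j|\le C\|q\|$. The claim follows.

2. *If $\pi_{k-1}>0$ and $a=c_1+\dots+c_{k-1}$, then $\nu(w)\le Ct_k\|w\|$ for all $w\in\mathcal V(e-a)_{\mathbb C}$.*

   Let $c$ be a primitive idempotent in $\mathcal V(e-a)$. Then $Q_{a+c}t=\sum_{i<k}t_ic_i+\langle t,c\rangle c$, with $0\le\langle t,c\rangle\le t_k$. By (1),
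   $$\nabla\Delta_{a+c}(t)=\pi_{k-1}\,c+\langle t,c\rangle\nabla\Delta_a(t),$$
   where the last term is zero if $k=1$. The norms of $\Delta_{a+c}$ and $\Delta_a$ are bounded, because the idempotents form a compact set. Step 1 gives $\pi_{k-1}\nu(c)\le C(\pi_k+t_k\pi_{k-1})$, so $\nu(c)\le Ct_k$. It remains to take spectral decompositions of the real and imaginary parts of $w$ in $\mathcal V(e-a)$.

3. *Conclusion.*

   Given $i\le j$, let $k$ be the least index with $t_k=t_i$. Then $\pi_{k-1}>0$, and Step 2 applies to the Peirce component $\hat\sigma_{ij}$. By (1) and Lemma 3.1,
   $$\nu(\hat\sigma)\le C\sum_{i\le j}t_i\|\hat\sigma_{ij}\|\le C\|\hat\sigma\circ t\|\le C\kappa(\hat\sigma,t).$$
   Finally, $\kappa(\hat\sigma,t)=\kappa(\sigma,g)$, since $X\mapsto uXu^{-1}$ is an isometry of $\mathfrak g_{\mathbb C}$. ■

## 4 A variational principle for logarithmic barriers

In this section $f,q_1,\dots,q_m$ are scalar functions as in (A) or (P), and no $q_j$ vanishes identically on $\mathcal D$. We write
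$$P=q_1\cdots q_m,\qquad B_\mu(x)=\nabla f(x)-\mu\frac{\nabla P(x)}{P(x)}. \tag{3}$$
Thus $B_\mu$ is the gradient of $f-\mu\log P$. Writing $B_\mu(x)$ always includes the requirement $P(x)\ne0$. We first check that the barrier still repels from $\{P=0\}$ in the complex domain.

**Lemma 4.1.** *Let $x^k\to x$ in $\mathcal D$ with $P(x^k)\ne0$, and let $s^k_j\to\mu\ne0$ for each $j$. If $\sum_js_j^k\nabla q_j(x^k)/q_j(x^k)$ is bounded, then $P(x)\ne0$.*

*Proof.* By Proposition 2.1(i), we may replace the sequence by a real analytic arc $(x(t),s(t))$. Let $\nu_j\ge0$ be the order of vanishing of $q_j(x(t))$ at $t=0$. The expression
$$t\sum_js_j(t)\frac{\langle\nabla q_j(x(t)),x'(t)\rangle}{q_j(x(t))}$$
tends to $\mu\sum_j\nu_j$, and it is $O(t)$ by hypothesis. Hence all the $\nu_j$ are zero. ■

The next theorem trades distance against slope, as Ekeland's principle [13] does. Its hypothesis is approximate complementarity instead of approximate minimality.

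**Theorem 4.1.** *There is a constant $C$ with the following property. Let $\mathcal D$ contain the closed ball with center $x^0$ and radius $\rho>0$, let $\beta\in\mathbb C^m$, and let $\mu\in\mathbb C\setminus\{0\}$. Put*
$$\xi^0=\nabla f(x^0)-\sum_j\beta_j\nabla q_j(x^0),\qquad\eta=\sum_j|\beta_jq_j(x^0)-\mu|.$$
*Then there is $x\in\mathbb C^n$ such that*
$$\|x-x^0\|\le\rho,\qquad\|B_\mu(x)-\xi^0\|\le\frac{C\eta}{\rho}.$$
*In case (P), $C$ depends only on $n$, $m$ and $d$.*

*Proof.* It suffices to treat the case $P(x^0)\ne0$. Indeed, if $P(x^0)=0$, then $\eta\ge|\mu|>0$. We can then move $x^0$ by at most $\rho/2$ to a point where $P\ne0$, at most doubling $\eta$ and changing $\xi^0$ by at most $\eta/\rho$, and use the radius $\rho/2$ there.

Put $a_j=\beta_jq_j(x^0)-\mu$ and $A=\sum_ja_j\nabla q_j/q_j$, so that $\xi^0=B_\mu(x^0)-A(x^0)$. If $A(x^0)=0$, take $x=x^0$. Otherwise $\eta>0$, and we may assume that $A_1(x^0)\ne0$. Let $\delta>0$ be such that
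$$\text{no }x\text{ satisfies }\ \|x-x^0\|\le\rho\ \text{ and }\ \|B_\mu(x)-\xi^0\|\le\delta. \tag{4}$$
We will show that $\rho\delta\le C\eta$, which proves the theorem with the constant $2C$.

The function $R=P^2A_1$ is holomorphic, and it is nonzero exactly where $P\ne0$ and $A_1\ne0$. Let $M$ be the set of points $(y,\zeta)$ of the open unit ball $\mathbb B\subset\mathbb C^{2n}$ that have the form
$$y=\frac{x-x^0}{\rho},\qquad\zeta=\frac{B_\mu(x)-\tau A(x)-\xi^0}{\delta},\qquad R(x)\ne0,\quad\tau\in\mathbb C.$$
It is a closed complex submanifold of $\mathbb B\setminus\{R=0\}$ of dimension $n+1$, with holomorphic coordinates $(x,\tau)$. It contains the origin, where $\tau=1$. Volumes and norms of differential forms on $M$ refer to the metric induced by $\mathbb B$.

1. *The function $1/\tau$ is bounded on $M$.*

   Otherwise there are points of $M$ with $\tau_k\to0$ and $x^k\to x$. Lemma 4.1, with $s_j^k=\mu+\tau_ka_j$, gives $P(x)\ne0$. Passing to the limit in $\|y^k\|<1$ and $\|\zeta^k\|<1$ contradicts (4).

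2. *With $\alpha=\sum_ja_j\,dq_j/q_j$, we have $\rho\delta\le2\|d\tau\|\,\|\alpha\|$ at every point of $M$.*

   On $M$ we have $\sum_i(\xi_i^0+\delta\zeta_i)\,dx_i=df-\mu\,dP/P-\tau\alpha$. Since $\alpha$ is closed, differentiation gives
   $$\rho\delta\,\Omega=-d\tau\wedge\alpha,\qquad\text{where }\Omega=\sum_id\zeta_i\wedge dy_i. \tag{5}$$
   The antilinear isometry $J(y,\zeta)=(\bar\zeta,-\bar y)$ satisfies $J^2=-I$ and $\Omega(v,Jv)=\|v\|^2$. If $E$ is a tangent space of $M$, then $E$ and $JE$ are complex subspaces of dimension $n+1$ in $\mathbb C^{2n}$, so they share a unit vector $v$. Both $v$ and $Jv$ belong to $E$, and we evaluate (5) on this pair.

3. *There is a constant $C_0$ such that $\int_M\|d\varphi/\varphi\|\le C_0$ for each $\varphi\in\{\tau,q_1,\dots,q_m\}$.*

   These functions are holomorphic and nowhere zero on $M$, so $\|d\varphi/\varphi\|=\|\nabla\arg\varphi\|$. By the coarea formula,
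   $$\int_M\|d\varphi/\varphi\|=\int_{|w|=1}\operatorname{vol}_{2n+1}\{z\in M:\varphi(z)=w|\varphi(z)|\}\,|dw|.$$
   By Sard's theorem, almost all these level sets have real dimension at most $2n+1$. They belong to one definable family of subsets of $\mathbb B$, with parameters $x^0,\rho,\delta,\beta,\mu,w$. In case (P) we include the coefficients of the polynomials among the parameters. Proposition 2.1(ii) gives a bound independent of all the parameters.

By Step 1, Lemma 2.1 applies to $\psi=1/\tau$. Using Step 2, the Cauchy-Schwarz inequality and Step 3, we obtain
$$\omega_{n+1}\le\int_M|\tau|^{-1/2}\le\Big(\frac2{\rho\delta}\Big)^{1/2}\int_M\Big\|\frac{d\tau}\tau\Big\|^{1/2}\|\alpha\|^{1/2}\le\Big(\frac{2C_0^2\,\eta}{\rho\delta}\Big)^{1/2}.$$
Therefore $\rho\delta\le2C_0^2\eta/\omega_{n+1}^2$. ■

## 5 Convergence of complex central paths to CAKKT points

We return to (NSCP). Given a list $\mathcal P$ of polynomials on $\mathcal V$, we define $P$ and $B_\mu$ by (3), taking as the $q_j$ those functions among
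$$h_1,\dots,h_\ell\qquad\text{and}\qquad p(G(\cdot)),\quad p\in\mathcal P,$$
that are not identically zero. For inequality constrained nonlinear programming and the list of coordinates, $B_\mu$ is the gradient of the classical logarithmic barrier function. An equality constraint contributes a multiplier with $\lambda_ih_i(x)=-\mu$.

**Definition 5.1.** *A* central point *is a zero of $B_\mu$ for some $\mu\ne0$. We say that $\bar x$ is a* central limit *for $\mathcal P$ if $B_{\mu_k}(x^k)\to0$ for some $x^k\to\bar x$ in $\mathbb C^n$ and some nonzero $\mu_k\to0$. We say that $\bar x$ is the* end of a central path *if there are an integer $N\ge1$ and a holomorphic curve with $x(0)=\bar x$ and $B_{t^N}(x(t))=0$ for all small $t\ne0$.*

If $B_\mu(x)=b$, then $x$ is an exact central point for the *tilted* objective $f-\langle b,\cdot\rangle$. A central limit is thus a limit of exact central points with vanishing tilts. Our main estimate is the following.

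**Theorem 5.1.** *Let Assumption 3.1 hold and let $\mathcal P$ be complete. There is a constant $C$ with the following property. Let $\mathcal D$ contain the closed ball with center $x^0$ and radius $\rho>0$, and let $\lambda\in\mathbb C^\ell$, $\sigma\in\mathcal V_{\mathbb C}$ and $\mu\ne0$. Then there is $x\in\mathbb C^n$ with $\|x-x^0\|\le\rho$ and*
$$\|B_\mu(x)-\nabla_xL(x^0,\lambda,\sigma)\|\le\frac C\rho\Big(\kappa(\sigma,G(x^0))+\|\lambda\bullet h(x^0)\|+|\mu|\Big). \tag{6}$$
*In case (P), $C$ depends only on $n,\ell,d,\mathcal V$ and $\mathcal P$. In that case, if $x^0$ is an $\varepsilon$-CAKKT point and $0<|\mu|\le\varepsilon\le1$, there is $x\in\mathbb C^n$ with*
$$\|x-x^0\|\le\sqrt\varepsilon,\qquad\|B_\mu(x)\|\le C\sqrt\varepsilon. \tag{7}$$

*Proof.* Decompose $\sigma$ by Theorem 3.1 with $g=G(x^0)$, and give $h_i$ the coefficient $-\lambda_i$. Functions that vanish identically have zero gradient and may be discarded. By the chain rule,
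$$\nabla_xL(x^0,\lambda,\sigma)=\nabla f(x^0)-\sum_j\beta_j\nabla q_j(x^0),$$
where $\sum_j|\beta_jq_j(x^0)|\le C\big(\kappa(\sigma,G(x^0))+\|\lambda\bullet h(x^0)\|\big)$. Theorem 4.1 gives (6). In case (P), the number of the $q_j$ is bounded in terms of $\ell$ and $\mathcal P$, and their degrees are at most $rd$. For (7), use Lemma 3.1 and take $\rho=\sqrt\varepsilon$. ■

We can now answer the question of the introduction, and prove a converse.

**Theorem 5.2.** *Let Assumption 3.1 hold and let $\bar x\in\operatorname{int}\mathcal D$. The following statements are equivalent:*

*(i) $\bar x$ is a complex CAKKT point.*

*(ii) For every complete list and every sequence of nonzero numbers $\mu_k\to0$, there are $x^k\to\bar x$ in $\mathbb C^n$ with $B_{\mu_k}(x^k)\to0$.*

*(iii) There are a complete list $\mathcal P$ and a nonempty open set $\mathcal O\subset\mathcal G$ such that $\bar x$ is a central limit for $\mathcal P_S$ for every $S\in\mathcal O$.*

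*In particular, (ii) holds at every CAKKT point of a problem with analytic data.*

*Proof.* Assume (i), with sequences $\tilde x^k,\lambda^k,\sigma^k$. Apply Theorem 5.1 at $\tilde x^k$, for large $k$, with
$$\rho_k^2=\kappa(\sigma^k,G(\tilde x^k))+\|\lambda^k\bullet h(\tilde x^k)\|+|\mu_k|.$$
Since $\rho_k\to0$, this gives (ii). Clearly (ii) implies (iii).

Assume (iii). For each $p\in\mathcal P$, the set of $S$ with $p(SG(\cdot))\equiv0$ is closed. After shrinking $\mathcal O$, the same sublist $\mathcal P'$ therefore survives for all $S\in\mathcal O$. We may also take $\mathcal O$ to be a relatively compact ball in an analytic chart of $\mathcal G$. The product $P(x,S)$ associated with $\mathcal P_S$ is then analytic and definable.

By Proposition 2.1(i), there is a definable map $(t,S)\mapsto(x,\mu,\xi)$ on $(0,1)\times\mathcal O$, with $x\in\mathcal D$, such that
$$P(x,S)\ne0,\qquad\xi=\nabla f(x)-\mu\frac{\nabla_xP(x,S)}{P(x,S)},\qquad\|x-\bar x\|+|\mu|+\|\xi\|\le t.$$
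By Proposition 2.1(iii), after replacing $t$ by a power and shrinking $\mathcal O$, this map is analytic up to $t=0$, where it equals $(\bar x,0,0)$. Write $P(x(t,S),S)=t^\nu E(t,S)$ with $E$ analytic and $E(0,\cdot)\not\equiv0$, and fix $S_0$ with $E(0,S_0)\ne0$. Along $x=x(t,S_0)$ and $\mu=\mu(t,S_0)$, for $t>0$, define
$$\sigma=\mu\sum_{p\in\mathcal P'}\frac{S_0^T\nabla p(S_0G(x))}{p(S_0G(x))},\qquad\lambda_i=-\frac\mu{h_i(x)},$$
with $\lambda_i=0$ if $h_i\equiv0$. As $t\to0$, we have $\nabla_xL(x,\lambda,\sigma)=\xi\to0$ and $\lambda\bullet h(x)\to0$.

Given $X\in\mathfrak g$, let $\partial$ denote the derivative at $s=0$ along $S=S_0\exp(sX)$, with $t$ fixed. Logarithmic differentiation of $P=t^\nu E$ gives
$$\mu\frac{\partial E}E=\langle\nabla f(x)-\xi,\partial x\rangle+\langle\sigma,XG(x)\rangle.$$
The left-hand side tends to zero because $E(0,S_0)\ne0$. Moreover, $\partial x\to0$ because $x(0,\cdot)$ is constant. Hence $\langle\sigma,XG(x)\rangle\to0$ for every $X\in\mathfrak g$, that is, $\kappa(\sigma,G(x))\to0$. This proves (i). ■

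For the orthant and the list of coordinates, all the lists $\mathcal P_S$ give the same $B_\mu$. In that case the complex CAKKT points are exactly the central limits of the classical barrier.

For polynomial problems, the vanishing tilt can be replaced by one fixed, arbitrarily small perturbation of the objective.

**Theorem 5.3.** *Let the data be polynomials of degree at most $d\ge1$, and let $\mathcal P$ be complete.*

*(i) Let $\bar x$ be a CAKKT point. For almost every $H\in\mathbb S^n$, it is the end of a complex central path for the objective $f(x)+\frac12\langle x-\bar x,H(x-\bar x)\rangle$.*

*(ii) For almost every $b\in\mathbb R^n$, each CAKKT point of the problem with objective $f+\langle b,\cdot\rangle$ is the end of a complex central path of that problem. There are at most $(d+\deg P)^n$ such points.*

*Proof.* Let $W$ be the closure of $\{(x,B_\mu(x),\mu):\mu\ne0\}$ in the space of triples $(x,\xi,\mu)$. It is an irreducible algebraic variety of dimension $n+1$, so $W_0=\{(x,\xi):(x,\xi,0)\in W\}$ has dimension at most $n$. The central limits are the points $x$ with $(x,0)\in W_0$. By Lemma 4.1, every point of $W$ with $\mu\ne0$ satisfies $\xi=B_\mu(x)$.

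We first show that an isolated central limit $\bar x$ is the end of a central path. Each irreducible component of $W\cap\{\xi=0\}$ through $(\bar x,0,0)$ has dimension at least one, and this point is isolated in its intersection with $\{\mu=0\}$. Hence each such component is a curve on which $\mu$ is not constant. A Puiseux parametrization of one branch is the required path. For small $\mu\ne0$, the points of this path are isolated solutions of $P\nabla f=\mu\nabla P$.

The same argument applies to the objective $f+\phi$ for any polynomial $\phi$, and its central limits are the points $x$ with $(x,-\nabla\phi(x))\in W_0$. By Theorem 5.2, it remains to show that these points are finite in number for the perturbations in the statement. We use the fact that a proper complex algebraic set contains only a null set of real points.

For (i), note that $\bar x$ remains a CAKKT point after the perturbation. For $v\ne0$, the map $H\mapsto Hv$ from complex symmetric matrices to $\mathbb C^n$ is onto. Therefore
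$$\{(x,\xi,H):(x,\xi)\in W_0,\ x\ne\bar x,\ H(x-\bar x)=-\xi\}$$
has dimension at most $n(n+1)/2$, and its fiber over a generic $H$ is finite.

For (ii), the projection $(x,\xi)\mapsto\xi$ of $W_0$ has finite generic fibers. Paths with distinct ends give distinct isolated solutions of $P(\nabla f+b)=\mu\nabla P$ for small $\mu$, so Bézout's theorem gives the bound. ■

## 6 The strength of the results

The barrier of [5] with the logarithmic kernel is $-\log\det$. We first show that it cannot replace a complete list.

**Theorem 6.1.** *The following statements are equivalent:*

*(i) $\mathcal K$ is polyhedral.*

*(ii) For every polynomial problem over $\mathcal K$ with $\det G\not\equiv0$, each CAKKT point is a central limit for the list $(\det)$.*

*If $\mathcal K$ is not polyhedral, then (ii) fails at a KKT point that is the unique solution of a linear problem. It also fails for a problem whose strictly feasible points are dense in $\mathbb R^n$.*

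*Proof.* A polyhedral symmetric cone is an orthant, and $\det$ is the product of its coordinates. Thus Theorem 5.2 gives (ii).

Otherwise some simple component has rank at least two. Then there are orthogonal primitive idempotents $c_1,c_2$ and an element $w$ of their joint Peirce space with $w^2=c_1+c_2$. These three elements span a copy of $\mathbb S^2$. Put $e'=e-c_1-c_2$ and $f(x)=x_1$ on $\mathbb R^2$.

For $G(x)=x_1c_1+x_2w+e'$, the feasible set is $\{x_1\ge0,\ x_2=0\}$. The origin is the unique solution, it has the KKT multiplier $c_1$, and $\det G=-x_2^2$.

For $G(x)=(x_1^2+x_2^2)c_1+x_1x_2w+x_2^2c_2+e'$, we have $\det G=x_2^4$, and all points with $x_2\ne0$ are strictly feasible. The origin is a CAKKT point, with $x^k=(1/k,0)$ and $\sigma^k=(k/2)c_1$.

In both problems the first component of $B_\mu$ is identically $1$, so there are no central limits. ■

The next examples show that the other features of Theorems 5.1 and 5.2 are also needed.

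**Example 6.1** (Real points are not enough)**.** Minimize $x_2$ subject to $x_1\ge0$ and $-x_1^2-x_2^2\ge0$. The origin is the only feasible point, so it is a CAKKT point by [5, Theorem 3.1]. Here $\nabla P=-(3x_1^2+x_2^2,\,2x_1x_2)$. At real points $|\partial_2P|\le|\partial_1P|$, and hence $\|B_\mu\|\ge1/\sqrt2$ for every $\mu$. On the other hand, $x(\mu)=(\pm i\sqrt3\,\mu,\,3\mu)$ are exact complex central paths ending at the origin.

**Example 6.2** (The inner product is not enough)**.** Minimize $x_2$ subject to $G(x)\succeq0$, and take $x^k=0$, where
$$G(x)=\begin{pmatrix}1&x_2\\x_2&x_1^2+x_2^2\end{pmatrix},\qquad\sigma^k=\begin{pmatrix}1/k&1/2\\1/2&k/4\end{pmatrix}\succeq0.$$
Then $\nabla_xL=0$, $G(0)\succeq0$ and $\langle\sigma^k,G(0)\rangle=1/k$, so the origin satisfies the inner product version of CAKKT from [3]. The list formed by $g_{11}$, $g_{11}\pm2g_{12}+g_{22}$ and $\det g$ is complete. Its linear members equal $1$ at $G(0)$, and $\det G=x_1^2$. Hence the second component of $B_\mu(x)$ tends to $1$ as $(x,\mu)\to0$, and the origin is not a central limit.

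**Example 6.3** (AKKT is not enough)**.** Following [6], consider the constraints $x_1=0$ and $x_1x_2=0$, and minimize $x_2$. The point $(0,1)$ satisfies AKKT and the approximate gradient projection condition of [5], with $x^k=(1/k,1)$ and $\lambda^k=(k,-k)$. It is not a central limit, because the second component of $B_\mu$ is $1-\mu/x_2$.

**Example 6.4** (The order in (6) is optimal)**.** Given $\varepsilon,\rho>0$, minimize $\varepsilon x^2/(8\rho^2)$ subject to $x\ge0$. At $x^0=2\rho$, with $\sigma=\varepsilon/(2\rho)$, we have $\nabla_xL=0$ and $\sigma x^0=\varepsilon$. If $|x-x^0|\le\rho$ and $|\mu|\le\varepsilon/8$, then $|x|\ge\rho$, and so $|B_\mu(x)|\ge\varepsilon/(8\rho)$.

In nonlinear programming, the uniformity in Theorem 5.1 shows what the CAKKT stopping test certifies about the KKT equations themselves.

**Theorem 6.2.** *Let $\mathcal K=\mathbb R^m_+$ and $\ell=0$, and let the data be polynomials of degree at most $d$. Assume that at every point of $\mathbb C^n$ the gradients of the vanishing components of $G$ are linearly independent. If $x^0$ is an $\varepsilon$-CAKKT point with $0<\varepsilon\le1$, then there are $x\in\mathbb C^n$ and $\sigma\in\mathbb C^m$ such that*
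$$\|x-x^0\|\le\sqrt\varepsilon,\qquad\|\nabla f(x)-DG(x)^T\sigma\|\le C\sqrt\varepsilon,\qquad\sigma\bullet G(x)=0,$$
*where $C$ depends only on $n$, $m$ and $d$.*

*Proof.* For $\mu_k=\varepsilon/k$ and the list of coordinates, take $x^k$ as in (7) and put $\sigma_j^k=\mu_k/G_j(x^k)$. Passing to a subsequence, $x^k\to x$. If $G_j(x)\ne0$, then $\sigma_j^k\to0$. The remaining multipliers are bounded, by linear independence at $x$ and boundedness of $DG(x^k)^T\sigma^k$. Any limit point $\sigma$ has the required properties. ■

By Sard's theorem, the independence assumption holds after a generic shift of $G$. The constant $C$ does not deteriorate as the gradients approach dependence.

The theorem does not extend to $\mathbb S^2_+$ with the equation $\sigma G(x)=0$. For $f(x)=x$ and $G(x)=\left(\begin{smallmatrix}x&\varepsilon\\\varepsilon&0\end{smallmatrix}\right)$, the origin is an $\varepsilon$-CAKKT point with multiplier $\operatorname{diag}(1,0)$. However, $G(x)$ is invertible for every complex $x$, so $\sigma G(x)=0$ forces $\sigma=0$ and $\nabla_xL=1$.

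## 7 Final Remarks

CAKKT was designed to describe the limit points of algorithms. For analytic data we have shown that its complex version describes exactly the limits shared by all complete logarithmic barriers. By Example 6.2 the inner product condition admits further points, which gives an independent reason for measuring complementarity with the Jordan product.

The equivalence in Theorem 5.2 concerns the complex condition. A real central limit may be infeasible or have multipliers of the wrong sign, so for the real condition we obtain only an inclusion. Our constants are not explicit, and we make no claim about the cost of following the paths. It would be interesting to know how the best constant in Theorem 4.1 grows with the degrees, and whether, for real data, the minors can be replaced by a list of spectral polynomials.
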